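# Exact Worst-Case Accuracy of Information Fusion With Polynomially Many Model Runs, Under a Poincaré Inequality and Gaussian Sensor Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** - *We consider the estimation of a parameter or an unmeasured response of a non-linear plant from outputs corrupted by Gaussian noise. The distribution of the outputs is assumed to have Poincaré constant at most λ, in units of the noise variance. For Gaussian parameter uncertainty, a bound on the sensitivity matrix suffices, and no linearization is needed. We show that, for every λ > 0 and in every dimension, the best polynomial fuser of degree K has mean square error within a fraction*
$$\Big(\sum_{j=0}^{K+1}\frac{\lambda^{-j}}{j!}\Big)^{-1}\le e^{-1/\lambda}+2^{-K-1}$$
*of the prior variance from the Bayes error. For bounded targets and fixed K, this guarantee is approached in polynomial time from iid samples, without knowledge of the model or the distributions. We then show that the constant $e^{-1/\lambda}$ is exact for this class of plants: no method that accesses the model through polynomially many evaluations guarantees a smaller one. The hard plants have non-Gaussian parameters. For Gaussian parameters we prove a weaker lower bound, which applies to polynomial fusers. We specialize the results to sigmoid networks.*

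**Keywords:** Data adjustment, system identification, information fusion, Poincaré inequality, low-degree polynomials, statistical-computational gap.

## 1 Introduction

A plant model with uncertain parameters is commonly improved by fusing it with measurements of the outputs. In nuclear engineering this is done by a closed-form adjustment built from the sensitivity matrix [18, 3]. Barhen and Rao [4] gave a sample-based version of the adjustment with finite sample guarantees. They emphasized that it needs only matrix operations, whereas the non-linear problem it replaces is intractable in general. Their analysis assumes that the model is well approximated by its linearization. It therefore leaves open how much accuracy a tractable fuser must give up when that assumption fails.

The existing methods answer this question only in part. Reweighting random model runs converges to the Bayes estimate, but needs a number of runs exponential in the information gained [5]. Polynomial-time posterior computation is available under structural conditions, for example for certain partial differential equations [16] and for linear measurements with a log-concave prior [19]. In general it is cryptographically hard [10].

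Polynomial updates are a natural intermediate [14]. For scalar Gaussian channels their convergence was quantified in [1], with constants that depend on the distribution. Approximation bounds under Gaussian smoothing are also known for strongly log-concave laws [12], but the output of a non-linear plant is rarely log-concave. In high dimensions, the error of the best low-degree polynomial is used as evidence of computational hardness [17]. It has been determined for particular models such as rank-one matrix estimation, where it can stay well above the Bayes error [15, 8]. In [13], estimation bounds are used in the opposite direction to ours, as a route to functional inequalities.

We consider plants whose outputs have Poincaré constant at most $\lambda$ and are measured with standard Gaussian noise. The closest earlier result is that the measurement then explains at most a fraction $\lambda/(1+\lambda)$ of the variance of any target; see Klartag and Ordentlich [11]. We determine how much of the variance can be explained by the Bayes estimate and yet be missed by every fuser that uses polynomially many model runs. In the worst case over this class, and over bounded targets, the fraction is exactly
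$$e^{-1/\lambda}.$$
The upper bound is approached by a closed-form polynomial fuser. Like the method of [4], it costs $O(n^3)$ operations for $n$ samples, once a Gram matrix is formed. The lower bound is unconditional, and allows adaptive model evaluations and unlimited computation between them. To our knowledge, no dimension-free bound on the gap between the polynomial and Bayes errors was known for this class beyond the one of [11].

Section 2 formulates the problem. The approximation theorem is proved in Section 3.1 and its finite sample version in Section 3.2. The matching lower bound is in Section 3.3, and Gaussian parameters are discussed in Section 3.4. Section 4 treats sigmoid networks.

## 2 Problem Formulation

The plant has parameter $\alpha\in\Re^{d_\alpha}$ and output $y\in\Re^{d_y}$. As is customary in data adjustment, $\alpha$ is a random vector whose distribution describes what is known before the outputs are measured. Thus our costs are averages over $\alpha$, whereas [4] keeps $\alpha$ fixed.

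The output sensor has Gaussian noise with a nonsingular covariance $C_y$. After multiplying the outputs by $C_y^{-1/2}$, the measurement is
$$\hat y=y+g,\qquad g\sim N(0,I). \tag{2.1}$$

A *target* is a real random variable $f$ with finite variance, such as a component of $\alpha$ or the plant response at an untested input. The noise $g$ is independent of $(\alpha,y,f)$. The dependence among $\alpha$, $y$ and $f$ is arbitrary. We write $|\cdot|$ for the Euclidean norm and $\|u\|=(Eu^2)^{1/2}$.

The cost of a fuser $\tilde f$ is $R(\tilde f)=E(\tilde f-f)^2$. Its minimum $R^*$ is achieved by $f^*=E[f\mid\hat y]$. Let $\mathcal P_K$ denote the polynomials in $\hat y$ of degree at most $K$, and let $R_K$ be the least cost in $\mathcal P_K$. For an affine model, the best fuser in $\mathcal P_1$ is the classical adjustment formula.

The *Poincaré constant* $C_P(X)$ of a random vector $X$ is the least $c$ such that
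$$\operatorname{Var}\psi(X)\le c\,E|\nabla\psi(X)|^2$$
for all bounded $C^1$ functions $\psi$ with bounded gradient. We use three standard facts (see [2]).

- **(P1)** If $C_P(X)<\infty$, then $X$ has moments of all orders. The inequality extends to all $C^1$ functions for which $\psi(X)$ and $\nabla\psi(X)$ are square integrable.
- **(P2)** For independent $X_i$, we have $C_P(X_1,\dots,X_k)=\max_i C_P(X_i)$.
- **(P3)** An $\ell$-Lipschitz map increases $C_P$ by at most the factor $\ell^2$.

Our assumption on the plant is
$$C_P(y)\le\lambda. \tag{2.2}$$

To interpret it, return to the original units and let $y=M(\alpha)$, with sensitivity matrix $S(\alpha)$. Suppose that $C_P(C_\alpha^{-1/2}\alpha)\le1$. This holds when $\alpha$ is Gaussian with covariance $C_\alpha$. It also holds when a log-concave law is conditioned on a direct Gaussian measurement of $\alpha$ with covariance $C_\alpha$. By (P3), Eq (2.2) holds with
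$$\lambda=\sup_\alpha\ \lambda_{\max}\big(C_y^{-1}S(\alpha)C_\alpha S(\alpha)^T\big). \tag{2.3}$$
This compares the propagated parameter uncertainty with the sensor noise in the single worst direction. It places no restriction on the second derivatives of $M$ or on the number of informative directions.

## 3 Higher-Order Uncertainty Analysis

Define
$$T_k=\sum_{j=0}^{k}\frac{\lambda^{-j}}{j!},\qquad \Gamma_K(\lambda)=\frac1{T_{K+1}}.$$
The numbers $\Gamma_K(\lambda)$ decrease to $e^{-1/\lambda}$, uniformly in $\lambda$ [6]:
$$0\le\Gamma_K(\lambda)-e^{-1/\lambda}\le2^{-K-1}. \tag{3.1}$$
To see this, put $x=1/\lambda$. For $i>k$, the coefficient of $x^i/i!$ in $e^xT_k$ is $\sum_{j\le k}\binom ij\ge2^k$. Hence $e^x-T_k\le2^{-k}e^xT_k$, and we divide by $e^xT_k$.

### 3.1 Known Distributions

We first compare the ideal polynomial fuser with the Bayes estimate. As in [17], we expand a function of $\hat y$ in Hermite polynomials of the noise.

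Let $h:\Re^{d_y}\to\Re$ be measurable with polynomial growth, and let $\bar h(x)=Eh(x+g)$. Then $\bar h$ is smooth and its derivatives have polynomial growth. They are the Hermite coefficients of $h(x+\cdot)$, namely $\partial^\nu\bar h(x)=E[h(x+g)\mathrm{He}_\nu(g)]$. Put
$$e_k(h)=E\sum_{i_1,\dots,i_k}\big(\partial_{i_1}\cdots\partial_{i_k}\bar h(y)\big)^2 .$$
Parseval's identity for fixed $y$, followed by averaging over $y$, gives
$$\|h(\hat y)\|^2=\sum_{k\ge0}\frac{e_k(h)}{k!},\qquad e_0(h)=\big\|E[h(\hat y)\mid y]\big\|^2. \tag{3.2}$$

If all derivatives of $\bar h$ had mean zero, the Poincaré inequality could be iterated, as in higher-order concentration [9], to give $e_0\le\lambda^ke_k$. Orthogonality to polynomials does not make these means vanish. We use it instead to compare $h$ with a different recentered function at each order.

**Theorem 3.1** *Let Eqs (2.1) and (2.2) hold for some $\lambda>0$. Then, for all dimensions, every target $f$ and every $K\ge0$,*
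$$R_K-R^*\le\Gamma_K(\lambda)\operatorname{Var}f\le\big(e^{-1/\lambda}+2^{-K-1}\big)\operatorname{Var}f .$$

**Proof:** We first show that every square integrable function $u=h(\hat y)$ orthogonal to $\mathcal P_K$ satisfies
$$\big\|E[u\mid y]\big\|^2\le\Gamma_K(\lambda)\,\|u\|^2. \tag{3.3}$$
Both sides are continuous in $u$. We can approximate $u$ by bounded functions of $\hat y$ and subtract from each its projection on $\mathcal P_K$. Hence we may assume that $h$ has polynomial growth.

Fix $k$ with $1\le k\le K+1$. There is a polynomial $q$ of degree at most $k-1$ such that all derivatives of $\bar h-q$ of orders $0,\dots,k-1$ have mean zero at $y$. To construct it, take $j=k-1,k-2,\dots,0$ in turn. Subtract the homogeneous polynomial of degree $j$ whose derivatives of order $j$ equal the current means. This leaves the derivatives of higher order unchanged.

The map $p\mapsto\bar p$ preserves the top-degree part of a polynomial. It is therefore a bijection on the polynomials of degree at most $k-1$. Choose $p$ with $\bar p=q$. Then
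$$e_j(h-p)=e_j(h)\qquad(j\ge k).$$
For $j<k$, apply Eq (2.2) to each derivative of $\bar h-q$ of order $j$ and add the results. This gives $e_j(h-p)\le\lambda\, e_{j+1}(h-p)$, and so
$$e_j(h-p)\le\lambda^{k-j}e_k(h)\qquad(j<k).$$

Since $u$ is orthogonal to $p(\hat y)$, we have $\|u\|^2\le\|u-p(\hat y)\|^2$. Expand both sides by Eq (3.2) and cancel the terms with $j\ge k$. With $V_k=\sum_{j\le k}e_j(h)/j!$, we obtain
$$V_{k-1}\le\sum_{j<k}\frac{\lambda^{k-j}}{j!}\,e_k(h)=\lambda^kT_{k-1}\,e_k(h).$$
Consequently,
$$V_k=V_{k-1}+\frac{e_k(h)}{k!}\ \ge\ V_{k-1}\Big(1+\frac{\lambda^{-k}}{k!\,T_{k-1}}\Big)=V_{k-1}\frac{T_k}{T_{k-1}}.$$
We chain these inequalities for $k=1,\dots,K+1$ and use $T_0=1$. The result is
$$\|u\|^2\ge V_{K+1}\ge T_{K+1}\,e_0(h),$$
which is Eq (3.3).

Now let $f_K$ be the orthogonal projection of $f$ on $\mathcal P_K$, which is also the projection of $f^*$. Put $u=f^*-f_K$. Then $u$ is orthogonal to $\mathcal P_K$, and $R_K-R^*=\|u\|^2$. Since $g$ is independent of $(f,y)$, we have $E[u\mid f,y]=E[u\mid y]$. Therefore
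$$\|u\|^2=E[u\,(f-Ef)]=E\big[E[u\mid y]\,(f-Ef)\big]\le\sqrt{\Gamma_K(\lambda)\operatorname{Var}f}\;\|u\| .$$
This proves the first inequality, and Eq (3.1) gives the second. □

For $K=0$ the theorem is the bound $\lambda/(1+\lambda)$ of [11]. The expression $e^{-1/\lambda}$ also occurs there in a different role, as a lower bound on the largest explainable fraction for a log-concave law with Poincaré constant $\lambda$. For $K=1$ the theorem bounds the loss of the best affine adjustment by $2\lambda^2\operatorname{Var}f$. Some rounded values follow.

| $\lambda$ | $\Gamma_0$ | $\Gamma_1$ | $\Gamma_2$ | $\Gamma_4$ | $e^{-1/\lambda}$ |
|---|---|---|---|---|---|
| 1 | 0.5 | 0.4 | 0.375 | 0.368 | 0.368 |
| 0.25 | 0.2 | 0.077 | 0.042 | 0.023 | 0.018 |
| 0.1 | 0.091 | 0.016 | 0.0044 | 0.00068 | 0.000045 |

Both $f^*$ and $f_K$ are linear in $f$. Hence, for a vector target, the two error covariance matrices differ by at most $\Gamma_K(\lambda)\operatorname{Cov}f$ in the semidefinite order. One fuser therefore meets the guarantee in parameter space and in output space simultaneously.

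The theorem also limits threshold effects, in which a slight increase of noise destroys much of the information about the target.

**Corollary 3.1** *Under the conditions of Theorem 3.1, let $R^*_\eta$ be the Bayes cost when the noise covariance is $(1+\eta)I$, with $\eta>0$. Then, for every $K$,*
$$R^*_\eta-R^*\le\big(e^{-1/\lambda}+2^{-K-1}+K\eta\big)\operatorname{Var}f .$$

**Proof:** Assume that $Ef=0$ and write $f_K=p(\hat y)$. Choose a polynomial $p'$ with $Ep'(x+\sqrt{1+\eta}\,g)=\bar p(x)$, and put $u=p'(y+\sqrt{1+\eta}\,g)$. Then $E[fu]=E[f\bar p(y)]=\|f_K\|^2$. Rescaling Eq (3.2) gives
$$\|u\|^2=\sum_{k\le K}(1+\eta)^k\frac{e_k(p)}{k!}\le(1+\eta)^K\|f_K\|^2 .$$
Thus the fuser $(1+\eta)^{-K}u$ has cost at most $\|f\|^2-(1+\eta)^{-K}\|f_K\|^2$. This is at most $R_K+K\eta\|f\|^2$, and Theorem 3.1 applies. □

### 3.2 Unknown Distributions

The fuser $f_K$ depends on unknown moments. Suppose that the target can be measured on reference plants by a variable $z$ with $E[z\mid f,\hat y]=f$. We are given iid copies $(z_1,\hat y_1),\dots,(z_n,\hat y_n)$ of $(z,\hat y)$, independent of the present plant. If a model is available, each copy can instead be simulated by one model run, with $z=f$.

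Let $\hat y_0=\hat y$ be the present measurement, and form the Gram matrix
$$G_{ij}=(1+\hat y_i^T\hat y_j)^K,\qquad 0\le i,j\le n .$$
Let $H$ be the orthogonal projection on the range of $G$. We employ the regression rule of Forster and Warmuth [7],
$$\tilde f_{\rm sample}=(1-H_{00})\sum_{i=1}^nH_{0i}\,z_i . \tag{3.4}$$
For fixed $K$ it takes $O(n^2d_y+n^3)$ arithmetic operations. Let $D=\binom{d_y+K}{K}$.

**Theorem 3.2** *Let Eqs (2.1) and (2.2) hold, and let $|z|\le A$. Then, on average over the sample,*
$$R(\tilde f_{\rm sample})-R^*\le\Gamma_K(\lambda)\operatorname{Var}f+\frac{4A^2D}{n+1}.$$
*Furthermore, take at least $32A^4\epsilon^{-2}\ln(1/\delta)$ independent samples, each of size at least $8A^2D/\epsilon$. Clip the corresponding fusers to $[-A,A]$, and let $\tilde f_{\rm av}$ be their average. Its cost given the samples satisfies*
$$P\big[R(\tilde f_{\rm av})-R^*>\Gamma_K(\lambda)\operatorname{Var}f+\epsilon\big]\le\delta .$$

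**Proof:** We include the leave-one-out argument, which goes back to [7]. We have $(1+a^Tb)^K=\sum_{|\nu|\le K}c_\nu a^\nu b^\nu$ with all $c_\nu>0$. So the range of $G$ consists of the vectors $(p(\hat y_0),\dots,p(\hat y_n))$ with $\deg p\le K$. In particular, $\operatorname{tr}H\le D$.

Let $z_0$ be the unobserved value of $z$ for the present plant, and put $r_i=z_i-\sum_{j=0}^nH_{ij}z_j$. With $h=H_{00}\in[0,1]$, direct substitution gives
$$z_0-\tilde f_{\rm sample}=(1-h)\,r_0+h\,(2-h)z_0 .$$
By convexity, the square of this quantity is at most $r_0^2+4hz_0^2$.

The $n+1$ pairs are exchangeable, and $\sum_ir_i^2$ is the least residual sum of squares among polynomials of degree at most $K$. Hence $Er_0^2\le E(z-f_K)^2$ and $Eh\le D/(n+1)$. It follows that
$$E(z_0-\tilde f_{\rm sample})^2\le E(z-f_K)^2+\frac{4A^2D}{n+1}.$$
Subtracting $E(z-f)^2$ from both sides gives $R(\tilde f_{\rm sample})\le R_K+4A^2D/(n+1)$. The first claim follows from Theorem 3.1.

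Since $|f|\le A$, clipping does not increase the cost. The costs of the clipped fusers are independent and lie in $[0,4A^2]$. Each has mean at most $R^*+\Gamma_K(\lambda)\operatorname{Var}f+\epsilon/2$. By convexity, $R(\tilde f_{\rm av})$ is at most their average. For $r$ samples, Hoeffding's inequality bounds the probability of a further excess of $\epsilon/2$ by $\exp(-r\epsilon^2/32A^4)\le\delta$. □

The matrix $H$ is unchanged by an invertible linear change of the outputs. Thus the fuser needs no knowledge of $C_y$, $\lambda$, the model or the distributions. The sample size does not involve $d_\alpha$. For unbounded $z$, the Cauchy–Schwarz inequality gives the first claim with last term $4\sqrt{D\,Ez^4/(n+1)}$.

Now take $K=\lceil\log_2(1/\epsilon)\rceil$. For fixed $\epsilon$ and $A$, a number of samples polynomial in $d_y$ gives an excess cost of at most $(e^{-1/\lambda}+\epsilon)\operatorname{Var}f+\epsilon$, for all $\lambda$ simultaneously.

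### 3.3 Arbitrary Fusers

We next show that no other method removes the term $e^{-1/\lambda}$. A *$Q$-run fuser* knows the distribution of $\alpha$ and the target function $f(\alpha)$. It receives $\hat y=M(\alpha)+g$ and evaluates $M$ at no more than $Q$ adaptively chosen points. It may use randomization and unlimited computation. The fusers of Section 3.2 are of this type when their samples are simulated.

**Theorem 3.3** *Fix $\lambda>0$ and $0<\epsilon<1$, and let $A=10/\epsilon$. For infinitely many $d$ there are a parameter $\alpha\in\Re^d$ with $C_P(\alpha)\le1$ and a target $f(\alpha)\in[-A,A]$ with $1-\epsilon\le\operatorname{Var}f\le1$ that have the following property. For every $Q$-run fuser $\tilde f$ with*
$$Q\le d^{\,\lambda(\ln d)/100},$$
*there is a $\sqrt\lambda$-Lipschitz model $M:\Re^d\to\Re^d$ for which*
$$R(\tilde f)\ge1-\epsilon\qquad\text{and}\qquad R^*\le1-e^{-1/\lambda}+\epsilon .$$

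The parameter will lie on one of many nearly orthogonal rays, and the model will relabel the rays by a table that is hard to invert. Hardness of inversion is also the mechanism in [10]. Here the rays must be joined so that the Poincaré inequality holds with no loss in the constant.

**Proof:** Let the integer $L$ tend to infinity, and set
$$p=L^9,\qquad N=2\lfloor e^{\lambda L^2/5}\rfloor,\qquad B=\lceil e^{4L}\rceil,\qquad d=Bp,\qquad \beta=\frac{\sqrt\lambda}{1+10/L}.$$
Then $\ln d=(4+o(1))L$, so $Q\le\exp((0.16+o(1))\lambda L^2)$.

Call a list of $N$ unit vectors in $\Re^p$ *incoherent* if all their pairwise inner products are at most $L^{-3}$ in absolute value. Suppose the vectors are drawn independently and uniformly from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, the list fails to be incoherent with probability at most $N^2e^{-L^3/2}=o(1/B)$. Fix one incoherent list $s_1,\dots,s_N$.

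*The parameter.* It consists of $B$ independent blocks $\alpha_b=\rho_bs_{J_b}$. The index $J_b$ is uniform on $\{1,\dots,N\}$. The radius $\rho_b$ is independent of it and has density $2e^{-2r}$ on $r>0$.

Given a test function $\psi$ and an index $j$, put $w(r)=\psi(rs_j)-\psi(0)$. Integration by parts gives $Ew(\rho_b)^2=E[w(\rho_b)w'(\rho_b)]$, so $Ew(\rho_b)^2\le Ew'(\rho_b)^2$. Averaging over $j$, we get
$$\operatorname{Var}\psi(\alpha_b)\le E\big(\psi(\alpha_b)-\psi(0)\big)^2\le E|\nabla\psi(\alpha_b)|^2 .$$
By (P2), $C_P(\alpha)\le1$.

*The models.* A *table* $\xi$ assigns a vector $\xi_{b,j}\in\{\pm p^{-1/2}\}^p$ to each block $b$ and index $j$. It is *good* if each of its $B$ lists is incoherent. Let $\pi$ be the projection of $\Re^p$ on the ball of radius $3L$. The model $M_\xi$ acts on block $b$ by
$$a\longmapsto\beta\sum_{j=1}^N\big(s_j^T\pi(a)-1\big)_+\,\xi_{b,j}.$$

Let $I(a)=\{j:s_j^T\pi(a)>1\}$, and let $k$ be its size. Then
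$$k\le3L\,\Big|\sum_{j\in I(a)}s_j\Big|\le3L\sqrt{k+k^2L^{-3}},$$
so $k\le10L^2$ for $L\ge90$. Thus one evaluation reads at most $10L^2$ table entries in each block. Which entries are read depends only on the evaluation point.

On the ball, the block map is continuous and piecewise affine, with linear parts $\beta\sum_{j\in I(a)}\xi_{b,j}s_j^T$. For a good table, the Gram matrices of both families in this sum have norm at most $1+10/L$. Hence each linear part has norm at most $\sqrt\lambda$. Since $\pi$ is 1-Lipschitz, $M_\xi$ is $\sqrt\lambda$-Lipschitz.

At the true parameter only the index $J_b$ can be active. So, for every table,
$$\hat y_b=\beta\,t_b\,\xi_{b,J_b}+g_b,\qquad t_b=\big(\min(\rho_b,3L)-1\big)_+ . \tag{3.5}$$
The variable $t_b$ has density $ce^{-2t}$ on $(0,3L-1)$, where $c=2e^{-2}$, and has atoms at the two endpoints.

*The target.* Let $\phi(t)=e^t$ for $L\le t\le2L$, and $\phi(t)=0$ otherwise. Then $E\phi(t_b)^2=cL$. Define
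$$F=\frac1{\sqrt{BcL}}\sum_{b=1}^B(-1)^{J_b}\phi(t_b),$$
and let $f$ be $F$ clipped to $[-A,A]$. The normalized summands of $F$ are independent and symmetric, and are bounded by 1 for large $L$. Hence $EF^2=1$ and $EF^4\le4$. It follows that
$$\|F-f\|\le2/A,\qquad Ef=0,\qquad 1-0.4\,\epsilon\le Ef^2\le1. \tag{3.6}$$

*The Bayes cost.* Fix a good table and put
$$u_b=\sum_{j=1}^N(-1)^j\,\phi\big(\xi_{b,j}^T\hat y_b/\beta\big).$$
Let $W_j=\xi_{b,j}^Tg_b/\beta$, which is $N(0,\beta^{-2})$. For $j\ne J_b$, the argument of $\phi$ is within 1 of $W_j$. By the triangle inequality, the sum of these terms has norm at most
$$N\,e^{2L}\,e^{-\beta^2(L-1)^2/4}=o(1).$$

The remaining term is $(-1)^{J_b}\phi(t_b+W)$, where $W=W_{J_b}$ is $N(0,\beta^{-2})$ and independent of $t_b$. Integrating over $t_b$ first, we find
$$E[\phi(t_b)\phi(t_b+W)]=c\,E\big[e^W(L-|W|)_+\big]=cL\big(e^{1/(2\lambda)}+o(1)\big),$$
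$$E[\phi(t_b+W)^2]\le cL\,Ee^{2W}+e^{4L}P(|W|\ge L-1)=cL\big(e^{2/\lambda}+o(1)\big).$$
The term containing $e^{4L}$ accounts for the two atoms.

Let $U=\sum_bu_b$. The blocks are independent, so
$$\frac{\operatorname{Cov}(F,U)^2}{\operatorname{Var}U}\ge\frac{e^{1/\lambda}}{e^{2/\lambda}}-o(1)=e^{-1/\lambda}-o(1),$$
uniformly over good tables. Thus an affine function of $U$ predicts $F$ with mean square error at most $1-e^{-1/\lambda}+o(1)$. By Eq (3.6),
$$R^*\le1-e^{-1/\lambda}+4/A+4/A^2+o(1)\le1-e^{-1/\lambda}+\epsilon$$
for large $L$.

*The cost of the fuser.* We may assume that $|\tilde f|\le A$. Draw all entries of $\xi$ independently and uniformly. Obtain $\xi'$ from $\xi$ by replacing each entry $\xi_{b,J_b}$ with a fresh independent vector.

Run the fuser a second time, with the same $\hat y$ and the same random choices, but answer its evaluations by $M_{\xi'}$. Call the result $\tilde f'$. By Eq (3.5), the collection $(\rho,\hat y,\xi')$ is independent of $(J_1,\dots,J_B)$. Hence the radii and the entire second run are jointly independent of these indices.

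This has two consequences. First, $f$ is symmetric given the radii and the second run, so $E(\tilde f'-f)^2\ge Ef^2$. Second, the probability that the second run reads some entry $(b,J_b)$ is at most $10L^2QB/N=o(1)$. When it reads none, the two runs coincide. Therefore
$$E(\tilde f-f)^2\ge Ef^2-o(1),$$
where the expectation includes the table.

The tables that are not good have probability $o(1)$, and the loss is at most $4A^2$. So some good table satisfies $R(\tilde f)\ge Ef^2-o(1)$. By Eq (3.6), this is at least $1-\epsilon$ for large $L$. All the error terms are uniform over fusers. □

By (P3), these plants satisfy Eq (2.2), and the bound on $Q$ eventually exceeds every polynomial in $d$. Theorems 3.2 and 3.3 therefore identify $e^{-1/\lambda}$ as the exact worst-case loss at every $\lambda>0$.

They also give a threshold. Suppose the Bayes estimate explains a fraction of the variance of a bounded, normalized target that exceeds $e^{-1/\lambda}$ by a fixed margin. Then a polynomial-time fuser explains a fixed positive fraction. Below $e^{-1/\lambda}$, polynomially many model runs may explain essentially nothing.

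### 3.4 Gaussian Parameters

The preceding construction uses exponential tails. For Gaussian parameters we have the following bound, which differs from $\Gamma_K(\lambda)$ by the absence of the factorials.

**Theorem 3.4** *For all $\lambda>0$, $K\ge0$ and $\epsilon>0$, there are a standard Gaussian parameter $\alpha$, a $\sqrt\lambda$-Lipschitz model, and a component $f$ of $\alpha$ such that*
$$R_K-R^*\ge\Big(\sum_{j=0}^{K+1}\lambda^{-j}\Big)^{-1}-\epsilon .$$

**Proof:** Let $\alpha=(a_0,\dots,a_K)$, where $a_l$ has dimension $d_l=p^{K+1-l}$ and $p\to\infty$. Let $\theta_l$ be the projection of $a_l/\sqrt{d_l}$ on the unit ball, and let $\theta_{-1}$ be the scalar 1. The outputs are the $K+1$ matrices
$$y_l=\beta\sqrt{d_l}\;\theta_l\theta_{l-1}^T,\qquad\beta=\frac{\sqrt\lambda}{1+p^{-1/2}} .$$
Increments satisfy $|\Delta y_l|\le\beta(|\Delta a_l|+p^{-1/2}|\Delta a_{l-1}|)$, with the last term absent for $l=0$. Hence the model is $\sqrt\lambda$-Lipschitz. Write $\hat y_l=y_l+g_l$, and let $f$ be the first component of $a_K$.

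Reversing the signs of $a_l,\dots,a_K$ and of $g_l$ preserves the joint distribution. It reverses $f$ and $\hat y_l$, and fixes all the other measurements. A monomial of degree at most $K$ omits some $\hat y_l$, and so is orthogonal to $f$. Thus $R_K=1$.

Define $w_{-1}=1$, $w_l=\hat y_lw_{l-1}/(\beta\sqrt{d_l})$ and $c_l=\theta_l^Tw_l$. Then
$$w_l=c_{l-1}\theta_l+\frac{g_lw_{l-1}}{\beta\sqrt{d_l}} .$$
By independence,
$$E|w_l|^2=Ec_{l-1}^2\,E|\theta_l|^2+\frac{E|w_{l-1}|^2}{\beta^2},\qquad \big\|c_l-|\theta_l|^2c_{l-1}\big\|^2\le\frac{E|w_{l-1}|^2}{\beta^2d_l}.$$
We have $|\theta_l|\le1$ and $|\theta_l|\to1$ in probability. Induction on $l$ gives $c_l\to1$ in mean square and $E|w_l|^2\to\sum_{j=0}^{l+1}\lambda^{-j}$.

Let $u$ be $\sqrt{d_K}$ times the first component of $w_K$. By symmetry among the components, $Eu^2=E|w_K|^2$ and
$$E[fu]=Ec_{K-1}\,\frac{E[a_K^T\theta_K]}{\sqrt{d_K}}\to1 .$$
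The claim follows from $R^*\le1-(E[fu])^2/Eu^2$. □

Thus, for fixed $K$ and small $\lambda$, the order $\lambda^{K+1}$ in Theorem 3.1 is correct even for Gaussian parameters. For $\lambda>1$, no fixed degree brings the worst-case gap for such parameters below $1-1/\lambda$.

## 4 Feedforward and Recurrent Sigmoid Networks

Consider the identifier used in [4],
$$f_w(x)=\sum_{j=1}^la_j\,\sigma(b_j^Tx+t_j),\qquad\sigma(z)=\frac1{1+e^{-\gamma z}},$$
with all weights in $[-W,W]$. Suppose that the weight vector satisfies $C_P(w)\le s^2$. For example, if the weights are independent and uniform within $\pm\Delta$ of their measured values, we may take $s=2\Delta/\pi$. The network is observed at inputs $x_1,\dots,x_m$ with independent $N(0,\tau^2)$ errors.

Let $X$ be the matrix with rows $(x_i^T,1)$. Let $\sigma_j\in[0,1]^m$ be the vector of activations of node $j$, and let $D_j$ be the diagonal matrix of their derivatives. The entries of $D_j$ lie in $[0,\gamma/4]$. The sensitivity matrix satisfies
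$$SS^T=\sum_{j=1}^l\big(\sigma_j\sigma_j^T+a_j^2\,D_jXX^TD_j\big).$$
We compose the network with the projection of $w$ on the box of admissible weights and apply (P3). Theorems 3.1 and 3.2 then hold with
$$\lambda=\frac{s^2\,l}{\tau^2}\Big(m+\frac{W^2\gamma^2}{16}\,\lambda_{\max}(XX^T)\Big).$$
For simulated samples we may take $A=W$ when the target is a weight, and $A=lW$ when it is the response at a new input.

The results also cover time-varying plants, which were left for future work in [4]. Let
$$x_{k+1}=\Phi_k(x_k)+v_k,\qquad \hat y_k=h_k(x_k)+\tau g_k .$$
Here $x_0$ is known, the $v_k$ are independent with $C_P(v_k)\le s^2$, and the $g_k$ are independent standard Gaussian sensor errors. Suppose that each $h_k$ is $\ell$-Lipschitz and each $\Phi_k$ is $\kappa$-Lipschitz, with $\kappa<1$. For a recurrent layer $\Phi_k(x)=V\sigma(Ux+t_k)$, we may take $\kappa=\gamma\|V\|_{\rm op}\|U\|_{\rm op}/4$ when this is less than 1.

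Increments satisfy $|\Delta x_k|\le\sum_{i<k}\kappa^{k-1-i}|\Delta v_i|$. By Young's convolution inequality, the map from the disturbances to any finite record of outputs is $\ell/(1-\kappa)$-Lipschitz. Hence Eq (2.2) holds with
$$\lambda=\frac{s^2\ell^2}{\tau^2(1-\kappa)^2}.$$
A polynomial of degree $K$ in the measured record is a Volterra filter of order $K$. The best such filter is therefore within $\Gamma_K(\lambda)\operatorname{Var}f$ of the optimal non-linear filter, for every state dimension and every record length.

## 5 Conclusions

We considered plants whose outputs satisfy a Poincaré inequality with constant $\lambda$ and are measured in Gaussian noise. For bounded targets, the worst-case loss from allowing only polynomially many model runs is exactly the fraction $e^{-1/\lambda}$ of the prior variance. A closed-form fuser of degree $K$ comes within $2^{-K-1}$ of this fraction, up to its sampling error, and needs only iid samples. The guarantee is strong when $\lambda$ is small. It weakens as $\lambda$ grows, and Theorem 3.3 shows that this is unavoidable in the class.

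Two questions remain open. We have not determined whether $\Gamma_K(\lambda)$ is the best constant at every finite degree. For Gaussian parameters and Lipschitz models, our results place the limiting gap of polynomial fusers between $\max(0,1-1/\lambda)$ and $e^{-1/\lambda}$. We do not know whether it vanishes for small $\lambda$.
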